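# When One Intervened Time Step Determines Every Sustained Interventions's Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal foundation models for time series are trained on interventions at a single time step, whereas many decisions concern treatments that are kept up. We determine when the former contain the latter. We study time-homogeneous models with finite lag whose noise has full support, is unaffected by treatment, and can be recovered from the trajectory once the mechanism is known. The noise may be non-stationary, serially dependent and arbitrarily confounded with the treatment.

We prove a dichotomy with an explicit criterion. For a given class of noise maps, either the trajectory laws under interventions at one time step determine all sustained interventions, or no fixed number of intervened steps suffices for all lags. Additive and monotone noise with a known instantaneous order belong to the first case. For analytic mechanisms with a real-valued treatment, we find the exact follow-up length that is needed alongside observational data.

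Finally, we consider smooth, bounded, contractive first-order mechanisms with bounded treatments, Gaussian noise and bounded additive confounders. Here $m$ short single-step experiments predict all sustained interventions with error $m^{-1/2+o(1)}$, uniformly in the horizon and without any condition on instrument strength.

## 1. Introduction

A drug is taken for months, and an interest rate is held for several quarters. Evidence about such decisions often comes from a much shorter manipulation: one treatment is set, and afterwards the system returns to its usual, confounded behaviour.

The same gap appears in the temporal Prior-Data Fitted Networks (PFNs) of Thumm et al. (2026). These networks learn the effect of a hard intervention at one time step, and their authors name sustained interventions as a remaining challenge. Behind this challenge lies an identification problem: *Does the response to a single intervened step determine the response to a sustained intervention?*

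Two cases are familiar. Without hidden variables, one can chain one-step transitions. In linear systems, one can superpose impulse responses. Neither argument applies to a nonlinear system with persistent hidden confounders. One step after the intervention, both the treatment and the state are again correlated with the noise.

In this work, we settle the question for models with recoverable noise, as defined in Section 2. We characterize the classes in which one step suffices (Theorem 3.1) and find the necessary follow-up for analytic mechanisms (Theorem 3.3). For smooth first-order additive models, we show that the extrapolation is possible at an almost parametric rate (Theorem 4.1). Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Methodology: Temporal Causal Models with Recoverable Noise

**Temporal causal structures.** At time $t$ we observe a treatment $A_t$ in a closed set $\mathcal A\subseteq\mathbb R$ and a vector $X_t\in\mathbb R^d$ of covariates and outcomes. Fix a lag $K\ge1$, and let
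$$S_t=(A_s,X_s)_{t-K<s\le t}$$
be the most recent window. The *context* $\mathcal D$ consists of the observations up to time $0$ and includes $S_0$.

Let $\mathcal F$ be a set of homeomorphisms of $\mathbb R^d$. An *$\mathcal F$-model* $\psi$ evolves by
$$X_t=F_{S_{t-1},A_t}(N_t),\qquad F_{s,a}\in\mathcal F,\qquad t\ge1. \tag{1}$$
Both $F_{s,a}(n)$ and $F_{s,a}^{-1}(x)$ are jointly continuous in their three arguments. The natural treatment $A_t$ is any measurable function of $t$, the observed past and a hidden variable $V$, which may contain the entire noise sequence $N=(N_t)_{t\ge1}$. The joint law of $(\mathcal D,N,V)$ is subject to one condition.

> **(P)** The law of $S_0$ has full support. For each $t$, the conditional law of $N_t$ given $(S_0,N_1,\dots,N_{t-1})$ almost surely has full support.

In particular, we assume no independence, stationarity or mixing, and no overlap for treatments after time $0$.

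**Interventions and interventional distributions.** An intervention replaces the treatment rule at chosen times and leaves $(\mathcal D,N,V)$ unchanged. The *single-step laws* of $\psi$ are
$$\mathrm{Law}_\psi\big(\mathcal D,X_1,A_2,X_2,\dots\mid do(A_1=a)\big),\qquad a\in\mathcal A. \tag{2}$$
Only time $1$ is intervened on. All later treatments take their natural values and are recorded.

For a sequence $\mathbf a=(a_1,a_2,\dots)$, let $X^{\mathbf a}$ be the trajectory obtained by setting $A_t=a_t$ for all $t\ge1$. Two models are *causally equivalent* if they can be coupled so that their contexts coincide and their trajectories $X^{\mathbf a}$ coincide for every $\mathbf a$. They then have the same conditional interventional distribution
$$p\big(X_1,\dots,X_h\mid do(a_1,\dots,a_h),\mathcal D\big)$$
at every horizon $h$. They also agree under every feedback policy based on the observed past, and on the joint law of the trajectories under different treatment sequences.

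### 2.1. Rigid Classes of Noise Maps

The main example is the group $\mathcal T$ of *increasing triangular* homeomorphisms. Their $i$-th coordinate depends only on $n_1,\dots,n_i$ and is strictly increasing in $n_i$. The $\mathcal T$-models include all systems
$$X_{i,t}=f_i(\text{observed parents})+h_i(\text{hidden variables})+\epsilon_{i,t}$$
with continuous $f_i$, independent Gaussian $\epsilon_{i,t}$ and an initial window of full support. The instantaneous edges must respect the order $1,\dots,d$, and the hidden variables must have no observed ancestors. Otherwise the graph is arbitrary and need not be known.

**Definition 2.1.** A pair $(\mathcal F,\mathcal F')$ is *rigid* if the identity is the only map of the form
$$g=F_0^{-1}\circ F_0'\circ(F_1')^{-1}\circ F_1,\qquad F_0,F_1\in\mathcal F,\quad F_0',F_1'\in\mathcal F', \tag{3}$$
that preserves a probability measure with full support. A class $\mathcal F$ is rigid if $(\mathcal F,\mathcal F)$ is.

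## 3. Identification of Sustained Interventions

**Theorem 3.1.** *Let $\mathcal F$ and $\mathcal F'$ be sets of homeomorphisms of $\mathbb R^d$.*

*(a) Suppose that $(\mathcal F,\mathcal F')$ is rigid. For every lag and every treatment set, an $\mathcal F$-model and an $\mathcal F'$-model with the same single-step laws are causally equivalent.*

*(b) Suppose that it is not rigid. For every $k\ge1$ and $\eta>0$, there are a stationary $\mathcal F$-model and a stationary $\mathcal F'$-model, with binary treatment and lag $k$, that agree in law under every hard intervention on at most $k$ time steps. Yet their laws of $X_{k+1}$ under $do(A_1=\dots=A_{k+1}=1)$ are at total variation distance at least $1-\eta$.*

The next proposition locates several standard model classes. Its last part shows that recoverability cannot simply be dropped.

**Proposition 3.2.**

*(a) The class $\mathcal T$ is rigid.*

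*(b) For $d=2$, the pair formed by the lower and the upper unit triangular matrices is not rigid. Thus additive noise with an unknown instantaneous order is not enough.*

*(c) For $d\ge2$, the symmetric positive definite matrices are not rigid. Neither is any class containing them, such as the homeomorphisms that are gradients of convex functions.*

*(d) For every $k\ge1$, there are two stationary models with lag $k$, independent additive Gaussian noise and one hidden confounder acting non-additively that agree under all hard interventions on at most $k$ steps. Their mean outcomes under a sustained intervention have opposite signs.*

The laws (2) involve an infinite follow-up. When observational data are also available, a short follow-up can replace it.

**Theorem 3.3.** *Let $\mathcal A=\mathbb R$, let $(\mathcal F,\mathcal F')$ be rigid, and put $M=K(d+1)$. Consider an $\mathcal F$-model and an $\mathcal F'$-model whose mechanisms and inverse mechanisms are jointly real-analytic. If they have the same observational law, and their single-step laws agree up to time $M+1$, then they are causally equivalent.*

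*For every $K$ and $d$, this fails with $M$ in place of $M+1$, even for linear Gaussian $\mathcal T$-models.*

The required follow-up after the intervened step is therefore the lag times the number of observed variables, whatever the horizon of interest.

## 4. Estimation from Short Single-Step Experiments

Identification alone could be of little use. A single intervention may move the state only weakly in some directions, and errors might compound along a sustained intervention. We now show that neither effect changes the exponent of the error in smooth, contractive first-order models.

**Setup.** Fix $\sigma,\rho>0$ and positive constants $B_0,B_1,\dots$. Let $\mathcal C$ be the class of smooth maps $f:\mathbb R^d\times[0,1]\to\mathbb R^d$ whose derivatives of order $k\ge0$ are bounded by $B_k$, and which satisfy $\|\partial_xf\|_{\rm op}\le\rho$. For suitable constants, it contains all tanh networks of a given size with bounded weights. A trajectory *with mechanism $f$* satisfies
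$$X_0=U_0+\epsilon_0,\qquad X_t=f(X_{t-1},A_t)+U_t+\epsilon_t. \tag{4}$$
The $\epsilon_t\sim\mathcal N(0,\sigma^2I)$ are i.i.d. The hidden process $U$ is independent of them, satisfies $|U_t|\le B_0$, and is otherwise arbitrary. The treatments are arbitrary random variables in $[0,1]$.

A *short experiment* is such a trajectory, observed up to time $H=d^2+1$, in which $A_1$ is uniform on $[0,1]$ and independent of $(U,\epsilon)$.

**Prediction.** Given a candidate $f'\in\mathcal C$ and an observed trajectory, we compute its residuals and replay them under a new treatment sequence:
$$N'_t=X_t-f'(X_{t-1},A_t),\qquad \widehat X^{\mathbf a}_0=X_0,\qquad \widehat X^{\mathbf a}_t=f'(\widehat X^{\mathbf a}_{t-1},a_t)+N'_t .$$
We measure the error by
$$\mathrm{Err}_t(f')=\mathbb E\sup_{\mathbf a\in[0,1]^t}\big|\widehat X^{\mathbf a}_t-X^{\mathbf a}_t\big|.$$
The expectation is over a new trajectory with mechanism $f$. Its hidden process and treatment rule may differ from those in the experiment.

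**Theorem 4.1.** *There is an exponent $p=p(d)$ such that the following holds with*
$$\Lambda_t=\Big(\sum_{s=0}^{t-1}\rho^s\Big)\Big(\sum_{s=0}^{t-1}(1+s)^p\rho^s\Big).$$

*(a) If short experiments with mechanisms $f,f'\in\mathcal C$ have laws within total variation distance $\varepsilon\in(0,1]$, then for all $t\ge1$ and $\eta\in(0,1)$,*
$$\mathrm{Err}_t(f')\le C_\eta\,\Lambda_t\,\varepsilon^{1-\eta}.$$

*(b) There is an estimator $\hat f$, based on $m$ i.i.d. short experiments, such that for all $f\in\mathcal C$, $t\ge1$ and $\eta\in(0,1)$,*
$$\mathbb E\,\mathrm{Err}_t(\hat f)\le C_\eta\,\Lambda_t\,m^{-1/2+\eta}.$$

*The constants $C_\eta$ depend only on $\eta,d,\sigma,\rho$ and $(B_k)$.*

The factor $\Lambda_t$ is bounded if $\rho<1$ and grows polynomially if $\rho=1$. The exponent $1/2$ cannot be improved, because the class contains the Gaussian regressions $f(x,a)=\theta a$ for small $\theta$. The mechanism $f$ itself need not be identified.

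**Consequences for PFNs.** Thumm et al. (2026) describe the limit of their conditional interventional distribution as an average over an observational equivalence class. Suppose the prior is supported on $\mathcal T$-models. By Theorem 3.1, if the members of such a class agree on the laws (2), then they agree on every sustained intervention. No further identification assumption is needed.

Theorem 4.1(b) also bounds the Bayes risk under any prior on the models (4). Given $m$ short experiments and a new trajectory, the coordinatewise posterior median of $X^{\mathbf a}_t$ minimizes expected $\ell^1$ error. An ideal PFN trained on this task with the pinball loss therefore attains the same rate on average over its prior.

## 5. Conclusion

For time-homogeneous models with recoverable noise, rigidity decides whether one intervened step determines all sustained interventions. In smooth, contractive first-order additive models, short single-step experiments also estimate them at an almost parametric rate.

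**Limitations and outlook.** Recoverable noise is a rank-preservation assumption. It excludes general non-additive confounding, and our models exclude hidden states that respond to treatment. We use the joint law of the follow-up, which is more than the marginal forecast produced by the network of Thumm et al. Theorem 4.1 covers one lag, with no instantaneous edges among the coordinates of $X_t$. Its constants are not optimized, and its estimator is not computationally efficient. Rates for general rigid classes remain open.

## A. Related Work

### A.1. From single to joint interventions

The closest work is that of Saengkyongam and Silva (2020). They identify joint effects from observational data and one experiment per treatment variable, assuming additive and jointly Gaussian noise. They also show that some restriction is necessary. Kekić et al. (2025) instead assume that the outcome mechanism is additive across treatments. Theorem 3.1 needs neither assumption, gives a necessary and sufficient condition among classes with recoverable noise, and uses experiments at only one time step.

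### A.2. Long-term effects and time-varying treatments

Tran et al. (2024) infer the effects of long-term treatments from short experiments when the observed state is Markov. Persistent hidden confounders violate this assumption. Kawato (2026) combines short experiments with confounded observational data to study long-term effects, and Alvarez and Ferrando (2026) give bounds for dynamic regimes. Han (2021) and Michael et al. (2024) use instruments in every period. For linear systems, Thams et al. (2024) and Hochsprung et al. (2025) obtain identification from the time structure, and McKay and Wolf (2023) construct policy counterfactuals from impulse responses.

### A.3. Origins of the techniques

Requiring residuals to be independent of a randomized assignment is the principle of g-estimation, which Robins and Tsiatis (1991) applied to parametric rank-preserving models. Nonparametric static versions include Chernozhukov and Hansen (2005), Torgovitsky (2015), and D'Haultfœuille and Février (2015).

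Proposition 3.2(a) is a form of the classical uniqueness of the Knothe–Rosenblatt map. Nasr-Esfahany et al. (2023) use related uniqueness arguments to identify counterfactuals. The rank argument for Theorem 3.3 follows nonlinear control theory (Nijmeijer and van der Schaft, 1990). The step from short to long horizons in Theorem 4.1 rests on the trace identities of Razmyslov (1974) and Procesi (1976).

## B. Proofs

### B.1. Proof of Theorem 3.1

Let $\psi,\psi'$ have mechanisms $F,F'$ and noises $N,N'$. Write $T(s,a,n)$ for the window that follows $s$ when the treatment is $a$ and the new observation is $F_{s,a}(n)$. Define recursively
$$\begin{aligned}
R_1(s;a_1;n_1)&=(F'_{s,a_1})^{-1}\big(F_{s,a_1}(n_1)\big),\\
R_j(s;a_{1:j};n_{1:j})&=R_{j-1}\big(T(s,a_1,n_1);a_{2:j};n_{2:j}\big).
\end{aligned}\tag{5}$$
Thus $R_j$ is the noise that $\psi'$ assigns to time $j$ of a trajectory generated by $\psi$. Each $R_j$ is continuous. We call it *treatment-free* if it does not depend on $a_{1:j}$.

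The proof has three steps, of which the first two give part (a).

**Step 1: Removing the treatments.** We claim that, for a rigid pair, agreement of the single-step laws up to time $j$ makes $R_1,\dots,R_j$ treatment-free.

Suppose that $R_1,\dots,R_{j-1}$ are treatment-free. By (5), $R_j$ depends on the treatments only through $a_1$, so we write it as $R_j(s;a_1;n_{1:j})$. This is where time-homogeneity eliminates the confounded later treatments.

Under $do(A_1=a)$, consider the statistic
$$\Big(S_0,\ \big((F'_{S_{i-1},A_i})^{-1}(X_i)\big)_{i\le j}\Big).$$
In $\psi'$ it equals $(S_0,N'_{1:j})$, whose law does not depend on $a$. Its law in $\psi$ therefore does not depend on $a$ either. In $\psi$ it equals
$$\big(S_0,\ R_1(S_0;N_1),\dots,R_{j-1}(S_0;N_{1:j-1}),\ R_j(S_0;a;N_{1:j})\big).$$
The map $(s,n_{1:j-1})\mapsto(s,R_1,\dots,R_{j-1})$ is a homeomorphism, since it can be inverted one time step after another. It does not involve $a$. Hence the law of
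$$\big(S_0,\ N_{1:j-1},\ R_j(S_0;a;N_{1:j})\big)$$
does not depend on $a$.

Fix $a,\tilde a\in\mathcal A$. For almost every $(s,n_{1:j-1})$, the two maps
$$n\mapsto R_j(s;a;n_{1:j-1},n)\qquad\text{and}\qquad n\mapsto R_j(s;\tilde a;n_{1:j-1},n)$$
send the conditional law $\nu$ of $N_j$ to the same measure. They have the forms $(F_1')^{-1}\circ F_1$ and $(F_0')^{-1}\circ F_0$, so the corresponding map (3) preserves $\nu$. By (P), $\nu$ has full support, and rigidity makes the two maps equal.

Condition (P) also gives $(S_0,N_{1:j-1})$ full support. The equality thus holds on a dense set of $(s,n_{1:j-1})$, and by continuity everywhere. This proves the claim.

**Step 2: Constructing the coupling.** Suppose that every $R_j$ is treatment-free, and write $R(S_0,N)=(R_j(S_0;N_{1:j}))_{j\ge1}$. Take any one regime, observational or single-step, in which the two models have the same law of the entire trajectory. Computing residuals with $F'$ in that regime gives
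$$(\mathcal D,N')\text{ under }\psi'\ \overset{d}{=}\ \big(\mathcal D,R(S_0,N)\big)\text{ under }\psi .$$
We may therefore couple the models with a common context and with $N'=R(S_0,N)$.

Fix any $\mathbf a$, and suppose that the two trajectories have reached the same window $s$ at time $j-1$. Since $R_j$ is treatment-free, we may evaluate it along $\mathbf a$. This gives $F'_{s,a_j}(N'_j)=F_{s,a_j}(N_j)$. By induction the trajectories coincide, which proves (a).

**Step 3: Counterexamples without rigidity.** Let $g\ne\mathrm{id}$ be of the form (3) and preserve a probability measure $\nu$ with full support. Choose a nonempty open set $O$ disjoint from $g^{-1}(O)$. Let $\nu_1$ have full support and put almost all its mass on $O$.

Let $(V_t)_{t\in\mathbb Z}$ be i.i.d. Bernoulli$(q)$, and let the natural treatment be $A_t=V_t$. Given $V$, draw the $N_t$ independently. Use the law $\nu_1$ if $V_{t-k}=\dots=V_t=0$, and the law $\nu$ otherwise. Put $b_t=\mathbf 1\{A_{t-k}=\dots=A_t=1\}$, and define the two models by
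$$X_t=F_{b_t}(N_t),\qquad X'_t=F'_{b_t}(N'_t),\qquad N'_t=(F'_0)^{-1}\big(F_0(N_t)\big).$$
Both are stationary and satisfy (P). If $b_t=0$, then $X'_t=X_t$. If $b_t=1$, then $X_t=F_1(N_t)$ and $X'_t=F_1(g^{-1}N_t)$.

Suppose that at most $k$ steps are intervened on. Then $b_t=1$ forces $V_s=1$ for some $s\in[t-k,t]$, so $N_t$ has conditional law $\nu$. Since $g$ preserves $\nu$, the two trajectories have the same law given $V$.

Under $do(A_1=\dots=A_{k+1}=1)$, the laws of $X_{k+1}$ and $X'_{k+1}$ are at distance
$$(1-q)^{k+1}\,\mathrm{TV}\big(\nu_1,(g^{-1})_\#\nu_1\big).$$
This exceeds $1-\eta$ when $q$ is small and $\nu_1(O)$ is close to $1$. ∎

### B.2. Proof of Proposition 3.2

(a) Since $\mathcal T$ is a group, any map $g$ of the form (3) belongs to $\mathcal T$. If $g$ preserves a probability measure with full support, its recurrent points are dense by Poincaré's recurrence theorem. Along the orbit of such a point, the first coordinate is iterated by an increasing map. It is therefore monotone, and recurrence makes it constant. The second coordinate is then iterated by one fixed increasing map, so it is constant too. Continuing in this way shows that every recurrent point is fixed. Hence $g=\mathrm{id}$.

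(b) Take $F_0=F_0'=I$, $F_1=\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and $F_1'=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. Then $g=\begin{pmatrix}0&-1\\1&1\end{pmatrix}$ has order $6$. Averaging a Gaussian over the powers of $g$ gives an invariant measure with full support.

(c) Let $P,Q$ be positive definite matrices that do not commute. Take $F_0=(PQ^2P)^{1/2}$, $F_0'=P$, $F_1'=I$ and $F_1=Q$. Then $g=F_0^{-1}PQ$ is orthogonal, so it preserves the standard Gaussian. It is not the identity, because $PQ$ is not symmetric.

(d) Let $U_t,\epsilon_t,\epsilon'_t$ be independent standard normal variables, with $U$ hidden. The two models are
$$A_t=U_t+\epsilon_t,\qquad X_t=\pm\prod_{j=0}^{k}\tanh(2U_{t-j}-A_{t-j})+\epsilon'_t .$$
At a time without intervention, $2U_t-A_t=U_t-\epsilon_t$. Given at most $k$ intervention times, choose a residue class modulo $k+1$ that contains none of them, and swap $U_t$ with $\epsilon_t$ throughout this class. The swap preserves the law of the noises and leaves all treatments unchanged. It reverses exactly one factor in each product, so it turns one model into the other.

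If instead $A_t=a\neq0$ for $k+1$ consecutive steps, the mean outcomes at the last of them are $\pm(\mathbb E\tanh(2U_0-a))^{k+1}\ne0$. ∎

### B.3. Proof of Theorem 3.3

Windows now lie in $\mathbb R^M$. By Step 1 of Appendix B.1, $R_1,\dots,R_{M+1}$ are treatment-free. By Step 2, applied to the observational regime, it suffices to extend this to all $R_j$.

**Step 1: A chain of subspaces.** Let $\mathcal O_j$ be the set of all coordinates of the functions $s\mapsto R_i(s;a_{1:i};n_{1:i})$, with $i\le j$ and arbitrary treatments and noises. Thus $\mathcal O_0=\emptyset$, and by (5),
$$\mathcal O_{j+1}=\mathcal O_1\cup\{h\circ T(\cdot,a,n):h\in\mathcal O_j,\ a\in\mathbb R,\ n\in\mathbb R^d\}.$$
Let $\mathcal V_j(s)$ be the span of the gradients at $s$ of the functions in $\mathcal O_j$, and let $r_j$ be its maximal dimension. By analyticity, the set $\Omega_j$ on which this dimension is attained is open and dense. On $\Omega_j$, the subspace $\mathcal V_j(s)$ varies continuously.

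The map $T$ is a homeomorphism followed by a coordinate projection. It is therefore open and onto, and $T^{-1}(\Omega_j)$ is dense.

**Step 2: The chain stops at its first repetition.** Suppose that $r_{j+1}=r_j$, so that $\mathcal V_{j+1}=\mathcal V_j$ on $\Omega_j$. For $h\in\mathcal O_{j+1}$ and $(s,a,n)\in T^{-1}(\Omega_j)$, the chain rule gives
$$\nabla_s\,h(T(s,a,n))\in\mathcal V_{j+1}(s).$$
By density and continuity, this holds for all $s\in\Omega_{j+1}$ and all $a,n$. Hence $\mathcal V_{j+2}=\mathcal V_{j+1}$ on $\Omega_{j+1}$. This set meets $\Omega_{j+2}$, so $r_{j+2}=r_{j+1}$.

**Step 3: All lags are treatment-free.** Since $R_2,\dots,R_{M+1}$ are treatment-free, every $h\in\mathcal O_M$ satisfies
$$\nabla h(T(s,a,n))\cdot\partial_aT(s,a,n)=0\qquad\text{for all }s,a,n. \tag{6}$$
One coordinate of $T$ equals $a$, so $\partial_aT\neq0$. As $T$ is onto, it follows that $r_M\le M-1$. The sequence $0=r_0\le\dots\le r_M$ therefore has a repetition. By Step 2, $\mathcal V_j=\mathcal V_M$ on $\Omega_M$ for all $j\ge M$.

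Consequently (6) holds for every $h\in\bigcup_j\mathcal O_j$, first on $T^{-1}(\Omega_M)$ and then everywhere by continuity. No $R_j$ depends on $a_1$, and induction using (5) removes the remaining treatments.

**Step 4: Sharpness.** Let $\mathcal D=S_0$, the natural treatments and the noises be independent standard Gaussians. Define $\psi$ by
$$X_{1,t}=A_{t-K}+N_{1,t},\qquad X_{i,t}=X_{i-1,t-K}+N_{i,t}\quad(2\le i\le d),$$
and denote its observational trajectory by $(A^{\rm obs},X^{\rm obs})$. Define $\psi'$ by adding $\frac12X_{d,t-K}$ to the first equation and using the noise
$$N'_{1,t}=N_{1,t}-\tfrac12X^{\rm obs}_{d,t-K}.$$
This noise is a function of the exogenous variables alone, and (P) holds.

The observational trajectories coincide. An intervention starting at time $1$ first changes $X_d$ at time $dK+1$, so the two models agree up to time $M$. At time $M+1$, their first coordinates differ by $\frac12(a_1-A_1^{\rm obs})$, which has mean $a_1/2$. ∎

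### B.4. Proof of Theorem 4.1

Constants may depend on $d,\sigma,\rho,(B_k)$ and on auxiliary exponents and radii, but on nothing else. Given $\varepsilon\in(0,1]$, a quantity is *small* if it is at most $C_\eta\varepsilon^{1-\eta}$ for every $\eta\in(0,1)$. A function is *tame* if it and each of its derivatives are bounded by constants.

For $g$ defined on $\mathbb R^r\times[0,1]^k$ and $G\sim\mathcal N(0,\sigma^2I_r)$, put
$$[g]_\lambda=\mathbb E\sup\big\{|g(y,a)|:\ |y-G|\le\lambda,\ a\in[0,1]^k\big\}.$$
We call $g$ small if $[g]_\lambda$ is small for every fixed $\lambda\ge1$. This controls $\mathbb E|g(Y,A)|$ whenever $Y$ stays within a bounded distance of such a Gaussian vector, whatever the dependence between $Y$ and $A$.

**Lemma B.1.** *Let $g$ be tame. Let $G$, a vector $U$ bounded by a constant, and a uniform $A\in[0,1]^k$ be independent. For every multi-index $\beta$, every $\lambda\ge1$ and every $\eta\in(0,1)$,*
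$$[\partial^\beta g]_\lambda\le C\big(\mathbb E|g(G+U,A)|\big)^{1-\eta}.$$
*In particular, the derivatives of a small tame function are small.*

*Proof.* Let $Q_x=\{y:|y-x|\le\lambda\}\times[0,1]^k$ and $I(x)=\int_{Q_x}|g|$. The Gagliardo–Nirenberg inequality on this convex domain gives
$$\sup_{Q_x}|\partial^\beta g|\le C\,I(x)^{1-\theta}\|g\|_{C^l}^{\theta},\qquad\theta=\frac{|\beta|+r+k}{l+r+k}.$$
For large $l$, the right side is at most $C\,I(x)^{1-\eta}$, because $I$ is bounded.

Let $\gamma$ and $q$ be the densities of $G$ and $G+U$. For $|y-x|\le\lambda$ we have $\gamma(x)e^{-c|x|}\le Cq(y)$, with suitable constants $c$ and $C$. By Fubini's theorem,
$$\mathbb E\big[I(G)e^{-c|G|}\big]\le C\,\mathbb E|g(G+U,A)|.$$
Hölder's inequality now gives the claim:
$$\mathbb E\,I(G)^{1-\eta}\le\big(\mathbb E[I(G)e^{-c|G|}]\big)^{1-\eta}\big(\mathbb E\,e^{c(1-\eta)|G|/\eta}\big)^{\eta}.\qquad∎$$

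We also use the following published result. It combines Procesi's (1976) description of matrix concomitants with Razmyslov's (1974) bound in the Nagata–Higman theorem; see Drensky and Formanek (2004).

**Trace identity.** *Let $L=d^2$. For $d\times d$ matrices, the product $M_1\cdots M_L$ is identically equal to a finite linear combination, with coefficients depending only on $d$, of terms*
$$\mathrm{tr}(P_1)\cdots\mathrm{tr}(P_k)\,P_0,\qquad k\ge1.$$
*Here $P_1,\dots,P_k$ are nonempty products of the $M_i$, the product $P_0$ may be empty, and each $M_i$ occurs exactly once in each term.*

Fix $f'\in\mathcal C$, and put $\delta=f-f'$ and $N_t=U_t+\epsilon_t$. In the short experiment with mechanism $f$, the residuals are $N'_t=N_t+\delta(X_{t-1},A_t)$. For $j\le H$, $\omega\in\mathbb R^{dj}$ and $b\in[0,1]$, define
$$\Gamma_j(f';\omega,b)=\mathbb E\Big[\big(\mathbf 1\{A_1\le b\}-b\big)\,N'_j\,e^{\mathrm i\,\omega\cdot(X_0,N'_1,\dots,N'_{j-1})}\Big].$$
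Randomization gives $\Gamma_j(f;\omega,b)=0$. In Steps 1–3 we assume that
$$\sup\big\{|\Gamma_j(f';\omega,b)|:\ j\le H,\ |\omega|\le1/\varepsilon,\ b\in[0,1]\big\}\ \text{ is small}, \tag{7}$$
and deduce that $\mathrm{Err}_t(f')/\Lambda_t$ is small, uniformly in $t$. Step 4 verifies (7) in both parts of the theorem.

**Step 1: Short horizons.** For $w=(x_0,n_1,\dots,n_{j-1})$ and treatments $a_{1:j}$, generate $x_i=f(x_{i-1},a_i)+n_i$ and set
$$\begin{aligned}
D_j(w;a_{1:j})&=\delta(x_{j-1},a_j),\\
E_j(w;a_{1:j})&=D_j(w;a_{1:j})-D_j(w;0),\\
e_j(w,a)&=E_j(w;a,0,\dots,0).
\end{aligned}$$
These functions are tame for $j\le H$. With $E_0=0$, time-homogeneity gives
$$E_j(w;a_{1:j})=e_j(w,a_1)+E_{j-1}(x_1,n_2,\dots,n_{j-1};a_{2:j}). \tag{8}$$
We show by induction that $E_j$ is small for $j\le H$. Since $x_1-n_1$ is bounded, the last term of (8) is small by the induction hypothesis. It remains to treat $e_j$.

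Let $W=(X_0,N_1,\dots,N_{j-1})$. This is a Gaussian vector plus an independent bounded vector, and we denote its density by $q$. Define
$$\Psi(w)=\big(x_0,\ n_1+D_1(w;0),\ \dots,\ n_{j-1}+D_{j-1}(w;0)\big),$$
where each $D_i$ reads only the first $i$ blocks of $w$. Then $\Psi$ is a triangular diffeomorphism with Jacobian determinant $1$. Both $\Psi-\mathrm{id}$ and $\Psi^{-1}-\mathrm{id}$ are tame.

By the induction hypothesis and (8), the two differences
$$(X_0,N'_1,\dots,N'_{j-1})-\Psi(W)\qquad\text{and}\qquad N'_j-\big(N_j+D_j(W;0)+e_j(W,A_1)\big)$$
are bounded and have small $L^1$ norms. By Hölder's inequality, their $L^1$ norms stay small after multiplication by $1+|N_j|$.

We substitute both approximations into $\Gamma_j$. The term $N_j+D_j(W;0)$ contributes zero, because $(W,N_j)$ is independent of $A_1$. Writing
$$\kappa(w,b)=\int_0^be_j(w,a)\,da-b\int_0^1e_j(w,a)\,da,$$
we obtain from (7) that
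$$\big|\mathbb E\big[\kappa(W,b)\,e^{\mathrm i\,\omega\cdot\Psi(W)}\big]\big|\le C_\eta(1+|\omega|)\,\varepsilon^{1-\eta}\qquad\text{for }|\omega|\le1/\varepsilon. \tag{9}$$

The expectation in (9) is the Fourier transform of
$$\varphi_b(y)=\kappa(\Psi^{-1}y,b)\,q(\Psi^{-1}y).$$
Every Schwartz seminorm of $\varphi_b$ is bounded by a constant. In the Fourier inversion formula, use (9) for $|\omega|\le\varepsilon^{-\eta}$ and rapid decay elsewhere. Since $\eta$ is arbitrary, $\|\varphi_b\|_\infty$ is small. Splitting the space variable at $|y|=\varepsilon^{-\eta}$ in the same way shows that
$$\|\varphi_b\|_{L^1}=\mathbb E|\kappa(W,b)|$$
is small, uniformly in $b$.

By Lemma B.1, $\partial_b^2\kappa=\partial_ae_j$ is small. As $e_j(w,0)=0$, the function $e_j$ is small too. This completes the induction. A further use of Lemma B.1 gives
$$\partial_{a_1}D_j=\partial_{a_1}E_j\ \text{ is small for all }j\le H. \tag{10}$$

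**Step 2: Long horizons.** Write $J=\partial_xf$. Let $G_0,G_1,\dots$ be i.i.d. $\mathcal N(0,\sigma^2I_d)$, and define
$$v_\ell=\rho^{-\ell}\,\mathbb E\sup\big|\partial_x\delta(z_{\ell+1})\,J(z_\ell)\cdots J(z_1)\,\partial_af(z_0)\big|.$$
The supremum runs over all $z_i=(y_i,\alpha_i)$ with $|y_i-G_i|\le2B_0$ and $\alpha_i\in[0,1]$.

The product inside is $\partial_{a_1}D_{\ell+2}$, evaluated at $x_0=y_0$, the treatments $a_{i+1}=\alpha_i$ and the noises $n_i=y_i-f(z_{i-1})$. The resulting point $w$ lies within a bounded distance of $(G_0,\dots,G_{\ell+1})$. Since $H=L+1$, statement (10) shows that $v_\ell$ is small for $\ell<L$.

Now let $\ell\ge L$. Cut $J(z_\ell)\cdots J(z_1)$ into $L$ consecutive blocks, each of length at least $\lfloor\ell/L\rfloor\ge\ell/(2L)$, and apply the trace identity to these blocks. In each resulting term, at least one block lies inside a trace. The remaining product therefore has $\ell'\le(1-\frac1{2L})\ell$ Jacobian factors, and the traces contribute at most $d^L\rho^{\ell-\ell'}$.

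The remaining factors may appear in a new order. This does not affect the expected supremum, because the $G_i$ are i.i.d. and each $z_i$ is constrained separately. Hence
$$v_\ell\le C_d\max\Big\{v_{\ell'}:\ \ell'\le\big(1-\tfrac1{2L}\big)\ell\Big\},$$
where $C_d\ge1$ depends only on $d$. After at most $1+2L\log\ell$ iterations, the index is below $L$. With $p=2L\log C_d$, we conclude that
$$v_\ell\le C_\eta(1+\ell)^p\,\varepsilon^{1-\eta}\qquad\text{for all }\ell\ge0. \tag{11}$$

**Step 3: The prediction error.** For the new trajectory, subtracting the two recursions gives
$$\widehat X^{\mathbf a}_t-X^{\mathbf a}_t=f'(\widehat X^{\mathbf a}_{t-1},a_t)-f'(X^{\mathbf a}_{t-1},a_t)+\Delta_t,$$
where
$$\Delta_t=\delta(X_{t-1},A_t)-\delta(X^{\mathbf a}_{t-1},a_t)=D_t(W;A_{1:t})-D_t(W;a_{1:t})$$
and now $W=(X_0,N_1,\dots,N_{t-1})$.

Move from $A_{1:t}$ to $a_{1:t}$ one coordinate at a time. Each coordinate moves by at most $1$. Under every treatment sequence, the state at time $i$ lies within $2B_0$ of $\epsilon_i$. The chain rule therefore gives
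$$\mathbb E\sup_{\mathbf a}|\Delta_t|\le[\partial_a\delta]_{1+2B_0}+\sum_{\ell=0}^{t-2}\rho^\ell v_\ell\le C_\eta\,\varepsilon^{1-\eta}\sum_{\ell=0}^{t-1}(1+\ell)^p\rho^\ell,$$
by (10) with $j=1$ and by (11). Since $f'$ is $\rho$-Lipschitz in $x$,
$$|\widehat X^{\mathbf a}_t-X^{\mathbf a}_t|\le\sum_{s=1}^t\rho^{t-s}|\Delta_s|.$$
Thus $\mathrm{Err}_t(f')\le C_\eta\Lambda_t\varepsilon^{1-\eta}$.

**Step 4: Verifying (7).** For part (a), the statistic that defines $\Gamma_j(f';\omega,b)$ has mean zero in the experiment with mechanism $f'$. In both experiments, its moments of every order are bounded uniformly in $\omega$ and $b$. Couple the experiments so that they differ with probability at most $\varepsilon$. Hölder's inequality then gives (7).

For part (b), we may assume $m\ge3$. Choose a finite set $\mathcal C_m\subseteq\mathcal C$ that approximates each member of $\mathcal C$ within $m^{-2}$, uniformly on $\{|x|\le\log m\}\times[0,1]$. For each $k$, the Kolmogorov–Tikhomirov entropy bound for $C^k$ balls shows that a smallest such set satisfies
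$$\log|\mathcal C_m|\le C_k(\log m)^d\,m^{2(d+1)/k}.$$
Choose also grids of mesh $1/m$ and polynomial size in $\{|\omega|\le m\}\times[0,1]$. Let $\widehat\Gamma_j$ be the sample average corresponding to $\Gamma_j$, and define
$$\hat f\in\arg\min_{f'\in\mathcal C_m}\ \max_{j\le H}\ \max_{(\omega,b)\in\text{grid}}\big|\widehat\Gamma_j(f';\omega,b)\big|.$$

Let $Z$ be the maximum of $|\widehat\Gamma_j-\Gamma_j|$ over $\mathcal C_m$, the grids and $j\le H$. Each summand is bounded by $|\epsilon_j|+C$, so it is uniformly sub-Gaussian. The maximal inequality for finitely many sub-Gaussian variables gives $\mathbb EZ\le C_\eta m^{-1/2+\eta}$.

Let $f^*\in\mathcal C_m$ approximate $f$. The probability that some $|X_i|$ with $i\le H$ exceeds $\log m$ decays faster than any power of $m$. Comparing with $\Gamma_j(f;\omega,b)=0$ thus gives $|\Gamma_j(f^*;\omega,b)|\le C/m$ for $|\omega|\le m$. Moreover, $\Gamma_j$ is $C$-Lipschitz in $(\omega,b)$, because $|N'_j|\le|\epsilon_j|+C$ and $A_1$ is uniform and independent of $\epsilon$. By the minimality of $\hat f$,
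$$\sup_{j\le H,\ |\omega|\le m,\ b\in[0,1]}|\Gamma_j(\hat f;\omega,b)|\le2Z+C/m .$$
The left side is also bounded by a constant. Conditionally on the sample, (7) therefore holds with $\varepsilon=\min\{1,\,m^{-1/2}+Z\}$. Steps 1–3 and Jensen's inequality complete the proof. ∎

### B.5. Further Notes on Theorem 3.1

Time-homogeneity serves to reduce the experiments to a single time step. Suppose instead that the mechanisms depend continuously on the whole past and vary with $t$. Strengthen (P) by requiring, for all $t\le j$ and under the natural treatments, that $(S_0,A_{1:t-1},N_{1:j-1})$ has full support and that $N_j$ has full support conditionally on it. For a rigid pair, agreement under $do(A_t=a)$ for each $t$ and $a$ separately then still implies causal equivalence.

To prove this, induct on $j$ and, for fixed $j$, downwards on $t$. Suppose that $R_1,\dots,R_{j-1}$ are treatment-free and that $R_j$ does not depend on $a_{t+1:j}$. Under $do(A_t=a)$, the law of $(S_0,A_{1:t-1},N'_{1:j})$ does not depend on $a$. Step 1 of Appendix B.1, with $(S_0,A_{1:t-1})$ in place of $S_0$, therefore removes $a_t$ from $R_j$. Step 2 is unchanged.

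In particular, under these support conditions, the effect of setting all treatments in a static model is identified from single-variable experiments whenever the outcome is an increasing homeomorphism of its noise. The noise need not be Gaussian, and the treatment mechanisms are unrestricted.
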